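\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}

\let\epsilon\varepsilon
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Hn}{\mathcal{H}^{n-1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\PEACE}{\mathbb{PEACE}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Supp}{Supp}

\begin{document}

\title[The Optimal Modulus in the Integral Formula for PEACE]
{The Optimal Modulus of Continuity in the Integral Formula for PEACE}
\author{Claude}
\date{Autonomous unpublished manuscript}

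\begin{abstract}
Let $\X$ be a random vector in $\R^n$ with density $f$, and $Y=g(\X)$. The
Probabilistic Easy Variational Causal Effect (PEACE) of degree $d$ is a
supremum over $C^1$ vector fields bounded by $f^{2d}$. Faghihi and Saki
identified it with $\int|\nabla g|f^{2d}$ for continuously differentiable $g$.
We extend this formula to all densities and all locally integrable outcomes,
and we determine how rough the vector fields may be. The formula holds for
fields with a concave modulus of continuity $\omega$ if and only if
\[
\int_0^1\Bigl(\frac{t}{\omega(t)}\Bigr)^{1-1/n}\frac{\mathrm{d}t}{t}=\infty.
\]
The same condition is necessary and sufficient for PEACE to be recovered from
smooth outcomes whenever $f^{2d}$ has modulus $\omega$. It is strictly weaker
than the Osgood condition. For densities of class $C^{m,\alpha}$ and $n\ge2$,
the exact range of degrees for this recovery is $2d(m+\alpha)\ge1$.
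\end{abstract}

\maketitle

\section{Introduction}

One way to quantify a direct causal effect is to add up the changes of the
outcome under small interventions on the treatment, giving more importance to
the treatment values that occur more often. In applications, outcomes jump at
thresholds, and treatment densities vanish or are discontinuous. It is
therefore desirable to have a formula for such an effect that needs no
smoothness, and to know when it agrees with the value obtained from smooth
models of the outcome.

Let $\X$ have density $f$ on an open set $\Omega\subseteq\R^n$, and let
$Y=g(\X)$. In \cite{FS}, Faghihi and Saki defined the \textbf{P}robabilistic
\textbf{E}asy V\textbf{a}riational \textbf{C}ausal \textbf{E}ffect (PEACE) of
degree $d$ by
\begin{equation}\label{def}
\PEACE_d(\X\to Y):=\sup\Bigl\{\int_\Omega g\dv\phi\dd x:\
\phi\in C_c^1(\Omega,\R^n),\ |\phi|\le f^{2d}\Bigr\}.
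\end{equation}
Their main theorem \cite[Theorem 4.6 and Corollary 4.7]{FS} states that, for
$g\in C^1(\overline\Omega)$,
\begin{equation}\label{FSformula}
\PEACE_d(\X\to Y)=\int_\Omega|\nabla g|f^{2d}\dd x.
\end{equation}
The proof uses the continuity of $f$, and \eqref{FSformula} can fail without it
(see Section~\ref{examples}).

The supremum \eqref{def} is the weighted total variation of Baldi \cite{Baldi}
with weight $w=f^{2d}$. For positive lower semicontinuous weights, Camfield
\cite[Theorem 2.1.5]{Camfield} and Bortz, Gossett, Kasel and Moen
\cite[Theorem 3.1]{BGKM} showed that it equals $\int w\dd|Dg|$. The latter
authors allow Lipschitz fields. A larger class, the bounded fields with a
suitably integrable divergence, was used in \cite{AB,BBF}, where the supremum is
identified with the relaxation of $\int w|\nabla g|$. The two approaches agree
when $g$ can be approximated in energy by smooth functions. Such approximation
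is known for Lipschitz weights \cite[Theorem 4.1.6]{Camfield}, and for lower
semicontinuous $A_1$ weights under a Lebesgue point condition
\cite[Theorem 1.2]{BGKM}; the latter weights may jump, but never vanish. See
also \cite{Tolle} for weighted Sobolev spaces, and \cite{Elvetun} for weights
that degenerate only on $\partial\Omega$. We know of no earlier result that
allows an arbitrary zero set together with a modulus of continuity weaker than
the Lipschitz one.

In this paper, we find the exact modulus for both questions. Let $f_*$ be the
lower semicontinuous envelope of $f$. In Theorem~\ref{main}, we show that the
identity
\begin{equation}\label{new}
\sup_\phi\int_\Omega g\dv\phi\dd x=\int_{\{f_*>0\}}f_*^{2d}\dd|Dg|,
\end{equation}
where $\phi$ ranges over the compactly supported $\omega$-continuous fields with
bounded divergence and $|\phi|\le f^{2d}$, holds for every density $f$ and every
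$g\in L^1_{\mathrm{loc}}(\Omega)$ if and only if
\begin{equation}\tag{D}\label{D}
\int_0^1\Bigl(\frac{t}{\omega(t)}\Bigr)^{1-1/n}\frac{\mathrm{d}t}{t}=\infty.
\end{equation}
We also show that \eqref{D} is necessary and sufficient for smooth approximation
in energy under all $\omega$-continuous weights. The case $\omega(t)=t$ of
\eqref{new} contains \eqref{FSformula} for continuous $f$, and is only a mild
extension of \cite{BGKM,Camfield}. Our contribution is the passage to the
threshold \eqref{D}. For $\omega(t)=t\log^\beta(1/t)$ and $n\ge2$, it reads
$\beta\le n/(n-1)$, whereas the Osgood condition
$\int_0^1\mathrm{d}t/\omega(t)=\infty$ requires $\beta\le1$.

Several of our tools come from elsewhere. Removing a degeneracy set of zero
capacity, and detecting a gap by a vector field, are ideas of Zhikov
\cite{Zhikov}; fractal versions of his examples appear in \cite{BDS}. Our
counterexample thickens the dyadic trees of branched transport \cite{Xia}, and
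its planar version recalls Whitney's example \cite{Whitney}. If the cost of a
flux $t^{n-1}\omega(t)$ is taken to be the cross-section $t^{n-1}$ of a pipe
carrying it, the failure of \eqref{D} becomes the integral condition in
\cite[Definition 2.11]{BW}. Summing the volumes of disjoint layers around a set
is familiar from mean porosity \cite{KR}. The new ingredients are
Lemma~\ref{key}, which shows under \eqref{D} that no flux can reach the zero set
of the weight, whatever its geometry, and the construction of two disjoint
systems of pipes which shows that this is optimal.

Section~\ref{prelim} fixes the notation. Section~\ref{results} contains the main
theorem, and Section~\ref{sharp} describes what happens when \eqref{D} fails.
In Section~\ref{consequences}, we treat smooth densities and the stability of
PEACE. Examples and a conclusion follow in Sections~\ref{examples}
and~\ref{conclusion}. The lemmas on zero sets are in Appendix~\ref{appA}, and
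the proofs of the results are in Appendices~\ref{appB}--\ref{appD}.

\section{Preliminaries}\label{prelim}

Here we collect the notions used below. Throughout, $\Omega\subseteq\R^n$ is
open and non-empty, and $d>0$. For $d=0$, \eqref{def} is the classical total
variation.

\subsection*{Notation}
We write $B(x,r)$ for an open ball, $|E|$ for Lebesgue measure, and $\Hn$ for
Hausdorff measure. We fix a standard radial mollifier
$\eta_t=t^{-n}\eta(\cdot/t)$ supported in $\overline{B(0,t)}$. The letters $c,C$
denote positive constants that may change from line to line.

\subsection*{Moduli of Continuity}
A \emph{modulus} is a continuous, concave, strictly increasing function
$\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. A function $u$ is
\emph{$\omega$-continuous} if $|u(x)-u(y)|\le C\omega(|x-y|)$ for all $x,y$. We
set
\[
a(t):=t/\omega(t),\qquad\theta:=1-1/n.
\]
By concavity, $a$ is non-decreasing. Equivalently,
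$\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. For $n=1$, every
modulus satisfies \eqref{D}.

\subsection*{Weights and Weighted Variation}
A \emph{weight} is any function $w:\Omega\to[0,\infty]$. Continuous weights are
understood to be finite. Densities are regarded as everywhere defined
functions. The envelope $w_*$ is the largest lower semicontinuous function below
$w$, and $U_w:=\{w_*>0\}$ is open. For $g\in L^1_{\mathrm{loc}}(\Omega)$, we put
\[
I_w(g):=\int_{U_w}w_*\dd|Dg|\quad\text{if }g\in BV_{\mathrm{loc}}(U_w),
\qquad I_w(g):=\infty\quad\text{otherwise}.
\]
Here $|Dg|$ is the variation of the distributional gradient; see \cite{AFP} for
the basic theory. The right side of \eqref{new} means $I_{f^{2d}}(g)$.

\subsection*{Flux Fields}
A \emph{flux field} is a bounded Borel map $\phi:\R^n\to\R^n$ that vanishes
outside a compact subset of $\Omega$ and whose distributional divergence is in
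$L^\infty$. Let $\F$ be the set of flux fields, and $\F^\omega$ the set of
$\omega$-continuous ones. Then
$C_c^1(\Omega,\R^n)\subseteq\F^\omega\subseteq\F$. If $\phi\in\F$, and
$g_k\in C^\infty(\Omega)$ converge to $g$ in $L^1_{\mathrm{loc}}(\Omega)$, then
\begin{equation}\label{parts}
\int_\Omega g\dv\phi\dd x=-\lim_{k\to\infty}\int_\Omega\nabla g_k\cdot\phi\dd x
\le\liminf_{k\to\infty}\int_\Omega|\phi||\nabla g_k|\dd x.
\end{equation}

\section{PEACEs of Locally Integrable Outcomes}\label{results}

In this section, we compare \eqref{def} with three larger quantities. Let
$Y=g(\X)$ with $g\in L^1_{\mathrm{loc}}(\Omega)$. We define
$\PEACE_d^\omega(\X\to Y)$ and $\PEACE_d^{\mathrm{flux}}(\X\to Y)$ by replacing
$C_c^1(\Omega,\R^n)$ in \eqref{def} with $\F^\omega$ and $\F$, respectively. We
also define the \emph{relaxed} PEACE, which extends the integral
\eqref{FSformula} by approximation:
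\[
\PEACE_d^{\mathrm{rel}}(\X\to Y):=\inf\Bigl\{\liminf_{k\to\infty}
\int_\Omega|\nabla g_k|f^{2d}\dd x:\ g_k\in C^\infty(\Omega),\
g_k\to g\text{ in }L^1_{\mathrm{loc}}\Bigr\}.
\]
We often omit $(\X\to Y)$. The following proposition records the elementary
inequalities.

\begin{Proposition}\label{chain}
For every weight $w$ and every $g\in L^1_{\mathrm{loc}}(\Omega)$,
\begin{equation}\label{inner}
I_w(g)=\sup\Bigl\{\int_\Omega g\dv\phi\dd x:\
\phi\in C_c^1(U_w,\R^n),\ |\phi|\le w_*\Bigr\}.
\end{equation}
Consequently, for every density $f$ and every modulus $\omega$,
\begin{equation}\label{five}
I_{f^{2d}}(g)\le\PEACE_d\le\PEACE_d^\omega\le\PEACE_d^{\mathrm{flux}}
\le\PEACE_d^{\mathrm{rel}}.
\end{equation}
\end{Proposition}
\begin{proof}
The argument is in Appendix~\ref{appB}.
\end{proof}

Our main theorem says when these inequalities are equalities.

\begin{Theorem}\label{main}
For a modulus $\omega$, the following are equivalent.
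\begin{enumerate}
\item[(i)] Condition \eqref{D} holds.
\item[(ii)] For every density $f$ on $\Omega$ and every
$g\in L^1_{\mathrm{loc}}(\Omega)$,
\[
\PEACE_d(\X\to Y)=\PEACE_d^\omega(\X\to Y)=\int_{\{f_*>0\}}f_*^{2d}\dd|Dg|.
\]
\item[(iii)] For every density $f$ on $\Omega$ such that $f^{2d}$ is
$\omega$-continuous, and every $g\in L^1_{\mathrm{loc}}(\Omega)$, all five
quantities in \eqref{five} are equal.
\end{enumerate}
\end{Theorem}
\begin{proof}
We deduce it from Theorems~\ref{approx} and~\ref{counter} in
Appendix~\ref{appB}.
\end{proof}

Since $\omega(t)=t$ satisfies \eqref{D}, we obtain the value of \eqref{def} in
all cases.

\begin{Corollary}\label{all}
For every density $f$ and every $g\in L^1_{\mathrm{loc}}(\Omega)$, we have
$\PEACE_d=I_{f^{2d}}(g)$. In particular,
$\PEACE_d=\int_\Omega|\nabla g|f_*^{2d}\dd x$ for
$g\in W^{1,1}_{\mathrm{loc}}(\Omega)$.
\end{Corollary}

The sufficiency of \eqref{D} comes from the next theorem. It uses the modulus
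only at the zeros of the weight, with no uniformity, and allows an exceptional
set.

\begin{Theorem}\label{approx}
Let $\omega$ satisfy \eqref{D}, let $w$ be a continuous weight on $\Omega$, and
let $S$ be a Borel set of $\sigma$-finite $\Hn$ measure. Assume that
\begin{equation}\label{vanish}
w(x)=O\bigl(\omega(|x-z|)\bigr)\text{ as }x\to z,
\qquad\text{for each }z\in\{w=0\}\setminus S.
\end{equation}
Then, for every $g\in L^1_{\mathrm{loc}}(\Omega)$, there are
$g_k\in C^\infty(\Omega)$ with $g_k\to g$ in $L^1_{\mathrm{loc}}(\Omega)$ and
\[
\lim_{k\to\infty}\int_\Omega w|\nabla g_k|\dd x=I_w(g).
\]
If $\int_\Omega|g|w\dd x<\infty$, then also $\int_\Omega|g_k-g|w\dd x\to0$.
\end{Theorem}
\begin{proof}
The argument is in Appendix~\ref{appB}.
\end{proof}

\begin{Remark}
The proof of {\rm(i)$\Rightarrow$(ii)} works for any weight in place of
$f^{2d}$. When $Y=g(\X,\mathbf Z)$, the results apply, for each fixed
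$\mathbf Z=\mathbf z$, to the interventional outcome $g_{in}(\cdot,\mathbf z)$
and the conditional density $f(\cdot\,|\mathbf z)$. They thus evaluate the
conditional variation $\mathcal{PIEV}_d^{\mathbf z}$ of \cite[Section 4]{FS}.
\end{Remark}

\section{Flux Through the Zero Set of the Density}\label{sharp}

When \eqref{D} fails, a field bounded by $f^{2d}$ can carry a positive flux
through $\{f=0\}$, although it vanishes there. The following theorem makes this
precise.

\begin{Theorem}\label{counter}
Assume that $\omega$ does not satisfy \eqref{D}, so that $n\ge2$. Then there are
a density $f\in C_c(\Omega)$, a Borel function $g:\Omega\to\{0,1\}$ that is
locally constant on $\{f>0\}$, and a field $\phi\in\F^\omega$ such that
\[
|\phi|\le f^{2d},\qquad\dv\phi\in C_c^\infty(\{f>0\}),\qquad
\int_\Omega g\dv\phi\dd x>0.
\]
The density can be chosen so that $f^{2d}$ is $\omega$-continuous. If
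$\omega(t)=t^{2d(m+\alpha)}$ with an integer $m\ge0$, $0<\alpha\le1$ and
$2d(m+\alpha)<1$, it can instead be chosen in $C^{m,\alpha}$.
\end{Theorem}
\begin{proof}
The construction is in Appendix~\ref{appC}.
\end{proof}

In this example, $\PEACE_d=0<\PEACE_d^\omega$. The gap does not depend on the
values of $g$ on $\{f=0\}$. Indeed, $|\dv\phi|\le Cf$, so \eqref{parts} remains
valid for smooth $g_k$ that only satisfy $\mathbb{E}|g_k(\X)-Y|\to0$.

The divergence of a merely continuous field need not vanish on the zero set of
the field; this follows from \cite{Alberti}. Our proofs give the exact modulus
for this property too.

\begin{Corollary}\label{local}
Condition \eqref{D} holds if and only if $|\dv\phi|(\{\phi=0\})=0$ for every
$\omega$-continuous $\phi:\Omega\to\R^n$ whose divergence is a Radon measure.
\end{Corollary}
\begin{proof}
The argument is in Appendix~\ref{appD}.
\end{proof}

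\section{Smooth Densities and Stability of PEACE}\label{consequences}

Small degrees are the ones that give importance to rare treatment values. For
such degrees, $f^{2d}$ may be only H\"older continuous even when $f$ is smooth.
The next corollary gives the exact trade-off between degree and smoothness. An
effect of the same kind for double phase functionals appears in \cite{Borowski}.

\begin{Corollary}\label{smooth}
Let $n\ge2$, let $m\ge0$ be an integer, and let $0<\alpha\le1$. The five
quantities in \eqref{five} are equal for all densities
$f\in C^{m,\alpha}_{\mathrm{loc}}(\Omega)$ and all
$g\in L^1_{\mathrm{loc}}(\Omega)$ if and only if $2d(m+\alpha)\ge1$. In
particular, they are equal for every $d>0$ when $f\in C^\infty(\Omega)$.
\end{Corollary}
\begin{proof}
The argument is in Appendix~\ref{appD}.
\end{proof}

In \cite{FS}, formula \eqref{FSformula} is the basis for the stability of PEACE
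under changes of the distribution. For non-smooth outcomes, stability holds in
the sense of $\Gamma$-convergence, with the same threshold. Write $P(f,g)$ for
the supremum \eqref{def}.

\begin{Corollary}\label{stable}
Let $w=f^{2d}$ satisfy the assumptions of Theorem~\ref{approx}. Let $f_k$ be
densities converging to $f$ locally uniformly, with $f_k\le f$ outside a fixed
compact subset of $\Omega$. Then, for every $g\in L^1_{\mathrm{loc}}(\Omega)$:
\begin{enumerate}
\item[(a)] $P(f,g)\le\liminf_kP(f_k,g_k)$ whenever $g_k\to g$ in
$L^1_{\mathrm{loc}}(\Omega)$;
\item[(b)] $P(f_k,g_k)\to P(f,g)$ for some such sequence.
\end{enumerate}
For the pair $f,g$ of Theorem~\ref{counter}, {\rm(b)} fails for some sequence
$f_k$ as above.
\end{Corollary}
\begin{proof}
The argument is in Appendix~\ref{appD}.
\end{proof}

\section{Some Examples}\label{examples}

We illustrate the roles of the envelope, the open set $\{f_*>0\}$, and the
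modulus.

\subsection*{A Uniform Treatment on a Cantor Set}
Let $K\subseteq\Omega=(0,1)$ be compact and nowhere dense with $|K|>0$. Take
$f=1_K/|K|$ and $g(x)=x$. Then $f_*=0$ and $\PEACE_d=0$, while the right side of
\eqref{FSformula} is $|K|^{1-2d}$. Hence the envelope cannot be omitted.

\subsection*{A Binary Outcome}
Let $f=1_A/|A|$ for a bounded non-empty open set $A\subseteq\Omega$, and let
$g=1_F$ for a Borel set $F$. By Corollary~\ref{all}, $\PEACE_d$ is $|A|^{-2d}$
times the perimeter of $F$ inside $A$. Nothing is required of $\partial A$, or
of $F$ outside $A$.

\subsection*{Logarithmic Moduli}
Let $n\ge2$, $\beta\ge0$, and $\omega(t)=t\log^\beta(1/t)$ for small $t$. The
substitution $u=\log(1/t)$ turns \eqref{D} into
$\int^\infty u^{-\beta\theta}\dd u=\infty$. Thus the conclusions of
Theorem~\ref{main} hold exactly for $\beta\le2$ in the plane, and for
$\beta\le3/2$ in $\R^3$. In every dimension $n\ge2$, they fail for each H\"older
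modulus $t^\alpha$ with $\alpha<1$.

\section{Conclusion}\label{conclusion}

We extended the integral formula of Faghihi and Saki to all densities and all
locally integrable outcomes. Condition \eqref{D} describes exactly the moduli
allowed for the test fields. Imposed on $f^{2d}$, it also describes exactly the
moduli that guarantee that smooth outcomes recover PEACE. For densities of
class $C^{m,\alpha}$ and $n\ge2$, the corresponding condition is
$2d(m+\alpha)\ge1$. These statements are sharp for classes of densities. We have
not characterized the individual densities for which smooth approximation holds.

\appendix

\section{Some Results on the Zero Set of a Weight}\label{appA}

The next lemma is where \eqref{D} is used. One may think of $\mu$ as the flux
absorbed by $K$. The hypothesis then says that whatever is absorbed in a ball
has to cross its boundary.

\begin{Lemma}\label{key}
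Let $n\ge2$, and let $\omega$ satisfy \eqref{D}. Let $K\subseteq\R^n$ be compact
and non-empty, and put $\Delta(y)=\dist(y,K)$. Let $\mu$ be a finite positive
Borel measure concentrated on $K$. Assume that, for some $L,r_0>0$,
\begin{equation}\label{cross}
\mu(B(x,r))\le L\int_{\partial B(x,r)}\omega(\Delta)\dd\Hn
\qquad(x\in K,\ 0<r<r_0).
\end{equation}
Then $\mu=0$.
\end{Lemma}

\begin{proof}
Suppose that $\mu\ne0$. After multiplying $\mu$ and $\omega$ by constants and
changing $L$, we have $\mu(K)=1$ and $\omega(1)=1$. The constants below depend
only on $n$, $L$ and $K$. Write $M(x,r)=\mu(B(x,r))$. Since $\Delta\le r$ on
$\partial B(x,r)$ for $x\in K$,
\begin{equation}\label{growth}
M(x,r)\le Cr^{n-1}\omega(r)\qquad(x\in K,\ 0<r<r_0).
\end{equation}
For $j\ge1$, define $\delta_j,m_j\in(0,1)$ by $\omega(\delta_j)=2^{-j}$ and
$m_j=2^{-j}\delta_j^{n-1}$. Concavity gives $\delta_{j+1}\le\delta_j/2$. Set
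\[
\kappa_j:=\min\bigl\{2^j\omega(\Delta),\,(\delta_j/\Delta)^{n-1}\bigr\}
\ \text{ on }\R^n\setminus K,\qquad\kappa_j:=0\ \text{ on }K.
\]
At a given point outside $K$, the terms $2^j\omega(\Delta)$ with
$\delta_j\ge\Delta$ are at most $1$ and have sum at most $2$. The same holds for
the terms $(\delta_j/\Delta)^{n-1}$ with $\delta_j<\Delta$. Hence
\begin{equation}\label{four}
\sum_{j\ge1}\kappa_j\le4.
\end{equation}

\emph{Step 1: an estimate on spheres.} We claim that, for $x\in K$ and
$0<r<r_0$,
\begin{equation}\label{sphere}
M(x,r)\le m_j\quad\Longrightarrow\quad
2^jM(x,r)\le C\int_{\partial B(x,r)}\kappa_j\dd\Hn.
\end{equation}
If $\Delta\le\delta_j$ on the sphere, then $\kappa_j=2^j\omega(\Delta)$ there,
and the claim is \eqref{cross}. Otherwise, there is a point $y$ of the sphere
with $s:=\Delta(y)>\delta_j$. As $s\le r$, the cap
$\partial B(x,r)\cap B(y,s/2)$ has area at least $cs^{n-1}$. On this cap,
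$s/2\le\Delta\le3s/2$, and $2^j\omega(\Delta)\ge2^j\omega(\delta_j/2)\ge1/2$.
Therefore $\kappa_j\ge c(\delta_j/s)^{n-1}$ on the cap, and the integral in
\eqref{sphere} is at least $c\delta_j^{n-1}=c2^jm_j$. This proves the claim.

\emph{Step 2: an estimate on cubes.} For $x\in K$, let
$r_j(x):=\sup\{r>0:M(x,r)\le m_j\}$. This number is positive by \eqref{growth},
and finite because $m_j<1$. The function $r_j$ is $1$-Lipschitz, since
$B(y,r-|x-y|)\subseteq B(x,r)$. As the balls are open, $M(x,r)\le m_j$ if and
only if $r\le r_j(x)$. Define
\[
G(x,R):=\sum_{j\ge1}2^j\min\{r_j(x),R\}=\int_0^RH(x,r)\dd r,
\qquad H(x,r):=\sum_{j\ge1:\ M(x,r)\le m_j}2^j.
\]
We claim that, for $0<R<r_0$ and every half-open cube $Q$ of side $R$,
\begin{equation}\label{cube}
\int_QG(x,R)\dd\mu(x)\le CR^n.
\end{equation}

Fix $j$, and let $\rho=\min\{r_j,R\}$. By the $5r$-covering lemma, there are
points $x_i\in K\cap Q$ such that, with $\rho_i=\rho(x_i)$, the balls
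$B(x_i,\rho_i/20)$ are disjoint and the balls $B(x_i,\rho_i/4)$ cover $K\cap Q$.
If $B(x_i,\rho_i/2)$ meets $B(x_l,\rho_l/2)$, then
$|\rho_i-\rho_l|\le(\rho_i+\rho_l)/2$, so $\rho_i/3\le\rho_l\le3\rho_i$. By
comparing volumes, each point lies in at most $C$ of the balls
$B(x_i,\rho_i/2)$. These balls lie in the concentric cube $3Q$.

For $\rho_i/4<r<\rho_i/2$, we have $M(x_i,\rho_i/4)\le M(x_i,r)\le m_j$.
Integrating \eqref{sphere} over these $r$ gives
\[
2^j\rho_iM(x_i,\rho_i/4)\le C\int_{B(x_i,\rho_i/2)}\kappa_j\dd y.
\]
Since $\rho\le5\rho_i/4$ on $K\cap B(x_i,\rho_i/4)$, summing over $i$ yields
$\int_Q2^j\rho\dd\mu\le C\int_{3Q}\kappa_j\dd y$. Summing over $j$ and using
\eqref{four}, we get \eqref{cube}.

Now tile $\R^n$ by such cubes. For $x\in Q$, we have $M(x,R)\le\mu(3Q)$. Hence
\begin{equation}\label{GM}
\int G(x,R)M(x,R)\dd\mu(x)\le CR^n\sum_Q\mu(3Q)\le C_0R^n.
\end{equation}

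\emph{Step 3: a lower bound for $H$.} Suppose that $0<M:=M(x,R)\le m_1$. Choose
$j\ge1$ with $m_{j+1}<M\le m_j$, and $t\in(\delta_{j+1},\delta_j]$ with
$t^{n-1}\omega(t)=M$. Then $\omega(t)>2^{-j-1}$. Also, $t\ge M$, because
$t\le1$, $\omega(t)\le1$ and $n\ge2$. Thus
\begin{equation}\label{H}
H(x,R)\ge2^j\ge\frac1{2\omega(t)}=\frac12M^{-1/n}a(t)^\theta
\ge\frac12M^{-1/n}a(M)^\theta.
\end{equation}

\emph{Step 4: the contradiction.} For $R\le1$, we can cover $K$ by at most
$C_1R^{-n}$ cubes of diameter less than $R$. If one of them contains a point $x$
with $M(x,R)<R^{n+1}$, its measure is less than $R^{n+1}$. Hence
\[
\mu\bigl(\{x:M(x,R)<R^{n+1}\}\bigr)\le C_1R.
\]
By \eqref{growth}, we can fix $0<R_0<\min\{r_0,1\}$ such that $C_1R_0\le1/4$ and
$M(\cdot,R_0)\le m_1$ on $K$. Let $0<R\le R_0$. By \eqref{GM} and Markov's
inequality, the two conditions
\[
M(x,R)\ge R^{n+1},\qquad G(x,R)M(x,R)\le4C_0R^n
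\]
hold together on a set of $\mu$-measure at least $1/2$. On that set, \eqref{H}
gives
\[
G^{-1/n}H\ge\tfrac12(GM)^{-1/n}a(M)^\theta\ge c\,a(R^{n+1})^\theta/R.
\]
By \eqref{cube}, $G(\cdot,R_0)\in L^1(\mu)$. Therefore, for $\mu$-almost every
$x$, the function $G(x,\cdot)$ is absolutely continuous on $[0,R_0]$, vanishes
only at $0$, and has derivative $H(x,\cdot)$. The chain rule and Tonelli's
theorem now give
\begin{align*}
\infty>\int G(x,R_0)^\theta\dd\mu(x)
&=\theta\int_0^{R_0}\!\!\int G(x,R)^{-1/n}H(x,R)\dd\mu(x)\dd R\\
&\ge c\int_0^{R_0}a(R^{n+1})^\theta\frac{\mathrm{d}R}{R}
=\frac{c}{n+1}\int_0^{R_0^{n+1}}a(t)^\theta\frac{\mathrm{d}t}{t}.
\end{align*}
This contradicts \eqref{D}.
\end{proof}

The usual duality between capacities and measures turns Lemma~\ref{key} into the
cut-off functions needed for Theorem~\ref{approx}.

\begin{Lemma}\label{cutoff}
Let $w$ be as in Theorem~\ref{approx}. Let $K\subseteq\{w=0\}$ be compact, let
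$V\subseteq\Omega$ be an open set containing $K$, and let $\epsilon>0$. Then
there is $\chi\in C_c^\infty(V)$ with $0\le\chi\le1$, $\chi=1$ near $K$, and
$\int w|\nabla\chi|\dd x<\epsilon$.
\end{Lemma}

\begin{proof}
We may assume that $K\ne\emptyset$ and that $\overline V$ is a compact subset of
$\Omega$. The formula
\[
p(\psi):=\inf\Bigl\{\int w|\nabla u|\dd x:\ u\in C_c^\infty(V),\
u\ge\psi\text{ on }K\Bigr\}
\]
defines a finite, non-negative, sublinear functional on $C(K)$. It suffices to
prove $p(1)=0$. Indeed, we can then take $\chi=\Theta\circ u$, where $u$ is
almost optimal, and $\Theta:\R\to[0,1]$ is a fixed smooth function equal to $0$
on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$.

By the Hahn--Banach theorem, there is a linear functional $\Lambda\le p$ with
$\Lambda(1)=p(1)$. It is positive, since $p(\psi)=0$ for $\psi\le0$. So it is
represented by a positive measure $\mu$ on $K$, with $\mu(K)=p(1)$ and
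$\int u\dd\mu\le\int w|\nabla u|\dd x$ for $u\in C_c^\infty(V)$. Take $u$
radial, decreasing from $1$ to $0$ across a thin annulus. Since $w$ is
continuous, letting the width tend to zero gives
\begin{equation}\label{ball}
\mu(\overline B)\le\int_{\partial B}w\dd\Hn
\qquad\text{for every ball $B$ with }\overline B\subseteq V.
\end{equation}
We show that $\mu=0$.

Let $n=1$. Then $K$ meets finitely many components of $V$, each in a compact
set. If $b\le b'$ are the extreme points of such a set, \eqref{ball} gives
$\mu([b,b'])\le w(b-t)+w(b'+t)$ for small $t>0$. The right side tends to $0$
with $t$.

Let $n\ge2$. Since $w$ is continuous and vanishes on $K$, \eqref{ball} gives
$\mu(\overline{B(x,r)})=o(r^{n-1})$ as $r\to0$, uniformly in $x\in K$. By the
definition of Hausdorff measure, $\mu$ vanishes on Borel sets of finite $\Hn$
measure. Hence $\mu(S)=0$. By \eqref{vanish} and the boundedness of $w$ on $V$,
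the compact sets
\[
K_i:=\{z\in K:\ w(x)\le i\,\omega(|x-z|)\text{ for all }x\in V\},
\qquad i=1,2,\dots,
\]
cover $K\setminus S$. If $K_i\neq\emptyset$, then
$w\le i\,\omega(\dist(\cdot,K_i))$ on $V$. By \eqref{ball}, Lemma~\ref{key}
applies to $K_i$ and the restriction of $\mu$ to $K_i$, with $L=i$ and
$r_0=\dist(K,\partial V)$. Thus $\mu(K_i)=0$ for all $i$, and $\mu=0$.
\end{proof}

\section{Proofs of Proposition \ref{chain} and Theorems \ref{main} and
\ref{approx}}\label{appB}

We begin with a weighted form of the classical approximation of Anzellotti and
Giaquinta \cite{AG}. It is used twice in the proof of Theorem~\ref{approx}.

\begin{Lemma}\label{mollify}
Let $w$ be a continuous weight on an open set $W$, let
$g\in L^1_{\mathrm{loc}}(W)$, and let $0<\epsilon<1$. There is
$h\in C^\infty(W)$ with $\int_W|h-g|(1+w)\dd x<\epsilon$ and
$\|h\|_\infty\le2\|g\|_\infty$. If $g\in BV_{\mathrm{loc}}(W)$, we can also
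require $\int_Ww|\nabla h|\dd x\le\int_Ww\dd|Dg|+\epsilon$.
\end{Lemma}

\begin{proof}
Let $\{\zeta_i\}_{i\ge1}\subseteq C_c^\infty(W)$ be a locally finite partition of
unity. Put $h=\sum_i\eta_{t_i}*(\zeta_ig)$, with $t_i$ so small that the closed
$t_i$-neighborhoods of the sets $\Supp\zeta_i$ form a locally finite family in
$W$. We also require
\[
\int_W|\eta_{t_i}*(\zeta_ig)-\zeta_ig|(1+w)\dd x<2^{-i}\epsilon,
\qquad\|\eta_{t_i}*\zeta_i-\zeta_i\|_\infty<2^{-i}.
\]
These conditions give the first two assertions. If $g\in BV_{\mathrm{loc}}(W)$,
then $\sum_i\nabla\zeta_i=0$ implies
\[
\nabla h=\sum_i\eta_{t_i}*(\zeta_iDg)
+\sum_i\bigl(\eta_{t_i}*(g\nabla\zeta_i)-g\nabla\zeta_i\bigr).
\]
The norm in $L^1(w\dd x)$ of the $i$th term of the first sum is at most
$\int(\eta_{t_i}*w)\zeta_i\dd|Dg|$, which tends to $\int w\zeta_i\dd|Dg|$ as
$t_i\to0$. The norm of the $i$th term of the second sum tends to $0$. We
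decrease $t_i$ until the two errors add up to less than $2^{-i}\epsilon$.
\end{proof}

\subsection*{Proof of Proposition \ref{chain}}
Let $J$ be the supremum in \eqref{inner}. Integration by parts gives
$J\le I_w(g)$. Conversely, let $J<\infty$. Since $w_*$ has a positive lower
bound on each compact subset of $U_w$, we have $g\in BV_{\mathrm{loc}}(U_w)$.
Let $\psi\in C_c^1(U_w)$ with $0\le\psi\le w_*$. Testing with $\psi\xi$, for all
$\xi\in C_c^1(U_w,\R^n)$ with $|\xi|\le1$, gives $\int\psi\dd|Dg|\le J$. This
extends to $\psi\in C_c(U_w)$ with $0\le\psi\le w_*$, since sufficiently fine
mollifications of $(\psi-\epsilon)^+$ lie below $\psi$. On $U_w$, the lower
semicontinuous function $w_*$ is an increasing limit of such functions. Hence
$I_w(g)\le J$.

The first inequality in \eqref{five} follows from \eqref{inner}. The next two
follow from the inclusions between the classes of fields, and the last one from
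\eqref{parts}. \qed

\subsection*{Proof of Theorem \ref{approx}}
By \eqref{parts} and \eqref{inner}, every smooth sequence converging to $g$ in
$L^1_{\mathrm{loc}}(\Omega)$ satisfies
$\liminf_k\int w|\nabla g_k|\dd x\ge I_w(g)$. So the case $I_w(g)=\infty$ follows
from Lemma~\ref{mollify}. Assume that $I_w(g)<\infty$, and put $N=\{w=0\}$, so
that $U_w=\Omega\setminus N$.

First, let $|g|\le A$ and $0<\epsilon<1$. Applying Lemma~\ref{mollify} on $U_w$
and on $\Omega$, we obtain $h\in C^\infty(U_w)$ and $q\in C^\infty(\Omega)$, both
bounded by $2A$, with
\[
\int_{U_w}|h-g|(1+w)<\epsilon,\qquad\int_\Omega|q-g|(1+w)<\epsilon,\qquad
\int_{U_w}w|\nabla h|\le I_w(g)+\epsilon.
\]
The Radon measure $w|\nabla q|\dd x$ vanishes on $N$. Hence there is an open set
$V$ with $N\subseteq V\subseteq\Omega$ and $\int_Vw|\nabla q|\dd x<\epsilon$.
Write $N=\bigcup_{i\ge1}K_i$, where the $K_i$ are compact and have open
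neighborhoods $V_i\subseteq V$ forming a locally finite family in $\Omega$. Let
$\chi_i$ be given by Lemma~\ref{cutoff} for $K_i$, $V_i$ and $2^{-i}\epsilon$,
and set $\chi=1-\prod_i(1-\chi_i)$. Then $\chi\in C^\infty(\Omega)$ takes values
in $[0,1]$, equals $1$ near $N$, vanishes outside $V$, and satisfies
$\int w|\nabla\chi|\dd x<\epsilon$.

The function $u=\chi q+(1-\chi)h$ is smooth on $\Omega$, and
$\int_\Omega|u-g|(1+w)\dd x<2\epsilon$. On $U_w$, we have
$\nabla u=\chi\nabla q+(1-\chi)\nabla h+(q-h)\nabla\chi$. Therefore
\[
\int_\Omega w|\nabla u|\dd x\le I_w(g)+(2+4A)\epsilon.
\]

For general $g$, let $g^{(k)}=\max\{-k,\min\{g,k\}\}$. Truncation does not
increase $|Dg|$, so $I_w(g^{(k)})\le I_w(g)$. The bounded case gives
$g_k\in C^\infty(\Omega)$ with
\[
\int_\Omega|g_k-g^{(k)}|(1+w)\dd x<\frac1k,\qquad
\int_\Omega w|\nabla g_k|\dd x\le I_w(g)+\frac1k.
\]
Dominated convergence for $g^{(k)}\to g$ completes the proof. \qed

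\subsection*{Proof of Theorem \ref{main}}
Assume (i). An $\omega$-continuous weight satisfies \eqref{vanish} with
$S=\emptyset$. So, for $f$ as in (iii), Theorem~\ref{approx} gives
$\PEACE_d^{\mathrm{rel}}\le I_{f^{2d}}(g)$. This proves (iii).

Now let $f$ be arbitrary, and let $\phi\in\F^\omega$ with $|\phi|\le f^{2d}$. The
weight $v=|\phi|$ is $\omega$-continuous. In particular,
$v\le(f^{2d})_*=f_*^{2d}$, and $U_v\subseteq\{f_*>0\}$. We apply
Theorem~\ref{approx} to $v$, and insert the resulting sequence in \eqref{parts}:
\[
\int_\Omega g\dv\phi\dd x\le I_v(g)\le I_{f^{2d}}(g).
\]
Together with \eqref{five}, this proves (ii).

If (i) fails, Theorem~\ref{counter} provides $f$ and $g$ such that $f^{2d}$ is
$\omega$-continuous and $I_{f^{2d}}(g)=0<\PEACE_d^\omega$. Thus both (ii) and
(iii) fail. \qed

\section{Proof of Theorem \ref{counter}}\label{appC}

We distribute a flux over a set of positive volume through one tree of pipes,
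and collect it through a second, disjoint tree. The following lemma supplies the
axes of the pipes. Below, $\sigma,\tau\in\{+,-\}$.

\begin{Lemma}\label{trees}
For $n\ge2$, there is $\epsilon_0>0$ with the following property. Let
$\lambda_k>0$, $k\ge0$, satisfy $\lambda_k/4\le\lambda_{k+1}\le\lambda_k/2$ and
$\sum_k(2^k\lambda_k)^{n-1}\le\epsilon_0$. Then the following objects exist.
\begin{enumerate}
\item[(a)] Families $\Q_k$ of closed cubes with disjoint interiors and sides in
$[2^{-k-1},2^{-k}]$, where $\Q_0=\{[0,1]^n\}$, and $\Q_{k+1}$ consists of $2^n$
subcubes, called children, of each cube of $\Q_k$.
\item[(b)] A compact set $E$ with $|E|>0$ that is covered by each $\Q_k$.
\item[(c)] Points $p^\sigma(Q)\in Q$ and, for each child $Q'$ of $Q$, a path
$\gamma^\sigma(Q')\subseteq Q$ from $p^\sigma(Q)$ to $p^\sigma(Q')$ made of at
most $n+1$ segments.
\end{enumerate}
Moreover, let $S_k^\sigma$ be the union of the paths $\gamma^\sigma(Q')$ over the
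cubes $Q'\in\Q_{k+1}$ that meet $E$. Then
\begin{equation}\label{sep}
\dist(S_k^\sigma,S_j^\tau)\ge\lambda_k/4\qquad
\text{if }j\ge k+2,\text{ or if }j\in\{k,k+1\}\text{ and }\sigma\ne\tau.
\end{equation}
\end{Lemma}

\begin{proof}
It suffices to prove \eqref{sep} for the maximum norm, which we use throughout
this proof. For small $\epsilon_0$, we have $\lambda_k\le2^{-k}/100$.

\emph{The case $n\ge3$.} Let $\Q_k$ be the dyadic subcubes of $[0,1]^n$ of side
$2^{-k}$, and let $z_Q$ be the center of $Q$. For a child $Q'$ of $Q\in\Q_k$, let
$\gamma^0(Q')$ join $z_Q$ to $z_{Q'}$ by changing one coordinate at a time. Let
$S_k^0$ be the union of these paths over all $Q'\in\Q_{k+1}$. Every point of
$S_k^0$ has two properties:
\begin{itemize}
\item at least $n-1$ of its coordinates lie in $2^{-k-2}\mathbb Z$;
\item each of its coordinates is at distance at least $2^{-k-2}$ from
$2^{-k}\mathbb Z$.
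\end{itemize}
Put $E=\{x\in[0,1]^n:\dist(x,S_k^0)\ge15\lambda_k\text{ for all }k\}$. Since
$S_k^0$ is a union of $n2^{n(k+1)}$ segments of length $2^{-k-2}$, we have
$1-|E|\le C\sum_k(2^k\lambda_k)^{n-1}<1$ for small $\epsilon_0$.

Let $\mathbf 1=(1,\dots,1)$ and $p^\pm(Q)=z_Q\pm\lambda_k\mathbf 1$ for
$Q\in\Q_k$. The path $\gamma^\pm(Q')$ is $\gamma^0(Q')\pm\lambda_k\mathbf 1$,
followed by the segment from $z_{Q'}\pm\lambda_k\mathbf 1$ to $p^\pm(Q')$. Any
$x\in S_k^\sigma$ and $x'\in S_j^\tau$ can thus be written as
\[
x=y+\sigma u\mathbf 1,\qquad x'=y'+\tau u'\mathbf 1,
\]
where $y\in S_k^0$, $y'\in S_j^0$, $u\in[\lambda_{k+1},\lambda_k]$,
$u'\in[\lambda_{j+1},\lambda_j]$, and $y'$ lies in a cube of $\Q_j$ that
meets~$E$.

If $j\ge k+2$, then $y$ has a coordinate in $2^{-j}\mathbb Z$, so
$|y-y'|\ge2^{-j-2}$. The definition of $E$ gives
$15\lambda_k\le|y-y'|+2^{-j}\le5|y-y'|$. Hence
$|x-x'|\ge3\lambda_k-u-u'\ge\lambda_k$.

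Let $j\in\{k,k+1\}$ and $\sigma\ne\tau$. Since $2(n-1)>n$, there is an index $i$
with $y_i,y_i'\in2^{-k-3}\mathbb Z$. Then
$x_i-x_i'\in\sigma(u+u')+2^{-k-3}\mathbb Z$, where
$\lambda_k/4\le u+u'\le2^{-k-4}$. Hence $|x-x'|\ge\lambda_k/4$.

\emph{The case $n=2$.} The squares of $\Q_k$ have side $\ell_k$, where $\ell_0=1$
and $\ell_{k+1}=\ell_k/2-2\lambda_k$. For $\epsilon_0\le1/8$, we have
$1\ge2^k\ell_k\ge1-4\sum_i2^i\lambda_i\ge1/2$. Translate $Q\in\Q_k$ to
$[0,\ell]^2$, and write $\lambda=\lambda_k$. Its children are
\[
\tfrac\ell2e+[\lambda,\tfrac\ell2-\lambda]^2,\qquad e\in\{0,1\}^2.
\]
Let $E=\bigcap_k\bigcup_{Q\in\Q_k}Q$, so that
$|E|=\lim_k(2^k\ell_k)^2\ge1/4$. Let $p^+$ and $p^-$ denote the lower left and
upper right corners of a square. If $p^+(Q')=(u,v)$, the path $\gamma^+(Q')$ has
the successive vertices
\[
(0,0),\quad(u-\lambda/2,0),\quad(u-\lambda/2,v),\quad(u,v).
\]
The reflection in the center of $Q$ permutes the children and exchanges the two
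kinds of corners. We define the paths $\gamma^-$ as the reflections of the paths
$\gamma^+$. Let $\Gamma^\sigma(Q)$ be the union of the four paths of sign
$\sigma$ in $Q$.

The set $S_k^\sigma$ misses the interiors of the squares of $\Q_{k+1}$. Each
square of $\Q_{k+2}$ is at distance $\lambda_{k+1}$ from the boundary of its
parent. This proves \eqref{sep} for $j\ge k+2$. Distinct squares of $\Q_k$ are at
distance at least $\lambda_k$. So, by symmetry, it remains to compare
$\Gamma^+(Q)$ with $\Gamma^-(Q)$, and with $\Gamma^-(Q')$ for a child $Q'$
of $Q$.

The set $\Gamma^+(Q)$ lies at height at most $\ell/2+\lambda$. Its points off the
bottom side have first coordinate in
$J=[\lambda/2,\lambda]\cup[\ell/2+\lambda/2,\ell/2+\lambda]$. The set
$\Gamma^-(Q)$ lies at height at least $\ell/2-\lambda$, and its points off the
top side have first coordinate in $\ell-J$. As $\dist(J,\ell-J)=\lambda$, the two
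sets are at distance at least $\lambda$.

Finally, each point of $\Gamma^+(Q)$ is either at distance at least $\lambda/2$
from $Q'$, or within $\lambda/2$ of $p^+(Q')$. The set $\Gamma^-(Q')$ lies in
$Q'$, at distance at least $\ell_{k+1}/2-\lambda_{k+1}\ge\lambda$ from
$p^+(Q')$. Hence $\dist(\Gamma^+(Q),\Gamma^-(Q'))\ge\lambda/2$.
\end{proof}

\subsection*{Construction of the Example}
We construct compactly supported objects in $\R^n$. A translation and a dilation
then move them into $\Omega$; this preserves $\omega$-continuity. At the end, we
multiply $f$ and $\phi$ by positive constants to get $\int f=1$ and
$|\phi|\le f^{2d}$. All constants below are independent of $k$.

\emph{Step 1: the widths.} Let $h(t)=t^{n-1}\omega(t)$, and define $t_k$ by
$h(t_k)=2^{-nk}$. Since $h(t/2)\ge2^{-n}h(t)\ge h(t/4)$, we have
$t_k/4\le t_{k+1}\le t_k/2$. Also, $(2^kt_k)^n=a(t_k)$. Hence, for $k\ge1$,
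\[
(2^kt_k)^{n-1}=a(t_k)^\theta\le\frac1{\log2}
\int_{t_k}^{t_{k-1}}a(t)^\theta\frac{\mathrm{d}t}{t}.
\]
These numbers are summable because \eqref{D} fails. So Lemma~\ref{trees} applies
to $\lambda_k=\epsilon t_k$ for a small fixed $\epsilon\in(0,1)$. Moreover,
\begin{equation}\label{width}
2^{-nk}\le\epsilon^{-n}\lambda_k^{n-1}\omega(\lambda_k).
\end{equation}
Put $r_k=\lambda_k/100$, $V_k^\sigma=\{x:\dist(x,S_k^\sigma)<3r_k\}$, and
$V^\sigma=\bigcup_kV_k^\sigma$. By \eqref{sep}, the open sets $V^+$ and $V^-$ are
disjoint, and each point lies in at most two of the sets $V_k^\sigma$.

\emph{Step 2: one generation of pipes.} Let $\mu_k^\sigma$ be the atomic measure
with mass $|E\cap Q|$ at $p^\sigma(Q)$ for each $Q\in\Q_k$. Define the vector
measure $T_k^\sigma$ by
\[
\int\psi\cdot\mathrm{d}T_k^\sigma=\sum_{Q'\in\Q_{k+1}}|E\cap Q'|
\int_{\gamma^\sigma(Q')}\psi\cdot\mathrm{d}x.
\]
The masses of the children of $Q$ add up to $|E\cap Q|$. Therefore
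$\dv T_k^\sigma=\mu_k^\sigma-\mu_{k+1}^\sigma$. Next, put
\[
\xi_k(x)=\int_{r_{k+1}}^{r_k}x\,\eta_t(x)\frac{\mathrm{d}t}{t},\qquad
\phi_k^\sigma=T_k^\sigma*\eta_{r_k}-\mu_{k+1}^\sigma*\xi_k.
\]
From $t\,\partial_t\eta_t=-\dv(x\eta_t)$, we get
$\dv\xi_k=\eta_{r_{k+1}}-\eta_{r_k}$. Thus
\begin{equation}\label{telescope}
\dv\phi_k^\sigma=\mu_k^\sigma*\eta_{r_k}-\mu_{k+1}^\sigma*\eta_{r_{k+1}}.
\end{equation}
The field $\phi_k^\sigma$ is smooth, and is supported in the closed
$r_k$-neighborhood of $S_k^\sigma$. A ball $B$ of radius $r_k$ meets at most $C$
cubes of $\Q_k$. Hence $|T_k^\sigma|(B)\le C2^{-nk}r_k$ and
$\mu_{k+1}^\sigma(B)\le C2^{-nk}$. As $r_{k+1}\ge r_k/4$, we also have
$|\xi_k|+r_k|\nabla\xi_k|\le Cr_k^{1-n}$. By \eqref{width},
\begin{equation}\label{size}
|\phi_k^\sigma|+\lambda_k|\nabla\phi_k^\sigma|
\le C2^{-nk}\lambda_k^{1-n}\le C\omega(\lambda_k).
\end{equation}
Since $\omega$ and $a$ are non-decreasing, it follows that
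\begin{equation}\label{modulus}
|\phi_k^\sigma(x)-\phi_k^\sigma(y)|
\le C\omega(\lambda_k)\min\{1,|x-y|/\lambda_k\}\le C\omega(|x-y|).
\end{equation}

\emph{Step 3: the field and the outcome.} Let
$\phi^\sigma=\sum_k\phi_k^\sigma$. At most two terms are non-zero at any point.
So the series converges uniformly by \eqref{size}, and its sum is
$\omega$-continuous by \eqref{modulus}. The functions $\mu_k^\sigma*\eta_{r_k}$
converge to $1_E$ as distributions. Summing \eqref{telescope}, we obtain
\begin{equation}\label{onetree}
\dv\phi^\sigma=b^\sigma-1_E,\qquad b^\sigma:=\mu_0^\sigma*\eta_{r_0}.
\end{equation}
Here $b^\sigma$ is smooth, has integral $|E|$, and is supported in the closed
$r_0$-neighborhood of $S_0^\sigma$. Set $\phi=\phi^+-\phi^-$ and $g=1_{V^+}$.
Then
\[
\dv\phi=b^+-b^-,\qquad\int g\dv\phi\dd x=|E|>0.
\]

\emph{Step 4: the density.} Choose $\chi_k\in C_c^\infty(V_k^+\cup V_k^-)$ with
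$0\le\chi_k\le1$, with $\chi_k=1$ on the closed $r_k$-neighborhood of
$S_k^+\cup S_k^-$, and with $|\nabla^i\chi_k|\le C_i\lambda_k^{-i}$ for all $i$.
Put
\[
f=\Bigl(\sum_k\omega(\lambda_k)\chi_k\Bigr)^{1/(2d)}.
\]
The argument used for $\phi^\sigma$ shows that $f^{2d}$ is $\omega$-continuous.
By \eqref{size}, $|\phi|\le Cf^{2d}$. Also, $f>0$ on $\Supp(\dv\phi)$. Since
$\{f>0\}\subseteq V^+\cup V^-$, the function $g$ is locally constant on
$\{f>0\}$.

If $\omega(t)=t^{2d(m+\alpha)}$, take instead
$f=\sum_k\lambda_k^{m+\alpha}\chi_k$. Then $f^{2d}\ge\omega(\lambda_k)$ wherever
$\chi_k=1$, so the last three properties still hold. The series converges in
$C^m$. The $m$th derivatives of its $k$th term differ at $x$ and $y$ by at most
$C\lambda_k^\alpha\min\{1,|x-y|/\lambda_k\}\le C|x-y|^\alpha$, and at most four
terms contribute for each pair $x,y$. Hence $f\in C^{m,\alpha}$. \qed

\section{Proofs of the Remaining Corollaries}\label{appD}

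\subsection*{Proof of Corollary \ref{local}}
Assume \eqref{D}, and let $K\subseteq\{\phi=0\}$ be compact. Apply
Lemma~\ref{cutoff} to $w=|\phi|$, with neighborhoods shrinking to $K$. This gives
$\chi_i\to1_K$ pointwise, with values in $[0,1]$, supports in a fixed compact
set, and $\int|\phi||\nabla\chi_i|\dd x\to0$. Hence
$(\dv\phi)(K)=-\lim_i\int\phi\cdot\nabla\chi_i\dd x=0$. By inner regularity,
$|\dv\phi|(\{\phi=0\})=0$.

If \eqref{D} fails, consider the fields $\phi^\pm$ of Appendix~\ref{appC}. Since
$V^+\cap V^-=\emptyset$, we have $|E\setminus V^\sigma|>0$ for some $\sigma$. On
this set, $\phi^\sigma=0$, while $\dv\phi^\sigma=-1$ by \eqref{onetree}. \qed

\subsection*{Proof of Corollary \ref{smooth}}
Necessity follows from the last assertion of Theorem~\ref{counter}. Conversely,
let $2d(m+\alpha)\ge1$, and put
\[
S=\bigcup_{|\beta|<m}\{x\in\Omega:\ \partial^\beta f(x)=0,\
\nabla\partial^\beta f(x)\ne0\}.
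\]
This is a finite union of $C^1$ hypersurfaces, so its $\Hn$ measure is
$\sigma$-finite. If $f(z)=0$ and $z\notin S$, then, by induction on the order,
all derivatives of $f$ of order at most $m$ vanish at $z$. Taylor's theorem gives
$f(x)=O(|x-z|^{m+\alpha})$, and hence $f(x)^{2d}=O(|x-z|)$. Thus
Theorem~\ref{approx} applies with the modulus $t$, and gives
$\PEACE_d^{\mathrm{rel}}\le I_{f^{2d}}(g)$. \qed

\subsection*{Proof of Corollary \ref{stable}}
Let $\phi\in C_c^1(U_w,\R^n)$ with $|\phi|\le w$, and let $0<c<1$. On
$\Supp\phi$, the functions $f_k^{2d}$ converge uniformly to $w$, which has a
positive minimum there. So $c\phi$ is admissible for $f_k$ when $k$ is large,
and $\liminf_kP(f_k,g_k)\ge c\int g\dv\phi\dd x$. Now (a) follows from
\eqref{inner} and Corollary~\ref{all}.

For $u\in C^\infty(\Omega)$, the assumptions on $f_k$ give
\[
\limsup_kP(f_k,u)\le\limsup_k\int_\Omega|\nabla u|f_k^{2d}\dd x
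\le\int_\Omega w|\nabla u|\dd x.
\]
Apply this to the functions provided by Theorem~\ref{approx}. A diagonal
argument yields $g_k\to g$ with $\limsup_kP(f_k,g_k)\le P(f,g)$. Together with
(a), this proves (b).

Finally, let $f,g,\phi$ be as in Theorem~\ref{counter}. Choose a density
$f_0\in C_c(\Omega)$ that is positive on $\Supp f$, and put
$f_k=(1-1/k)f+f_0/k$. The field $(1-1/k)^{2d}\phi$ is bounded by $f_k^{2d}$. It
has compact support in $\Omega'=\{f_0>0\}$, where $f_k$ is continuous and has no
zeros. By Theorem~\ref{approx} on $\Omega'$, \eqref{parts} and \eqref{five},
\[
P(f_k,g_k)\ge(1-1/k)^{2d}\int_\Omega g_k\dv\phi\dd x.
\]
For every sequence $g_k\to g$ in $L^1_{\mathrm{loc}}(\Omega)$, the right side
tends to $\int_\Omega g\dv\phi\dd x>0=P(f,g)$. \qed

\end{document}
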